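\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\poly}{\operatorname{poly}}

\title{{\sc Interpolation Without Division}\\
Rational and Piecewise Algebraic Summaries of\\ Noisy and Byzantine Data in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N$ sensor readings at arbitrary rational points of $\R^k$, with $k$ fixed, suppose that a polynomial of total degree $d$ is within $\delta$ of all but $t$ of them. These $t$ readings are Byzantine: their number, positions and values are unrestricted. We present two randomized polynomial-time algorithms that summarize such data at any tolerance $\delta'>\delta$. The first solves a Welch--Berlekamp system of inequalities on a random sample, and returns a rational function of degree at most $3d$ that misses $O(t)$ readings. The second returns a piecewise algebraic function, described by $O((d/\epsilon^2)^k)$ numbers, that misses at most $(1+\epsilon)t$ readings. For constant $\epsilon$ and a constant Byzantine fraction, it suffices to read $O(d^k\log 2d)$ random sensors. The outputs are not polynomials, and for $k\ge2$ there is a reason: it is NP-hard to find a polynomial that misses $O(t)$ readings, even with degree $d^{O(1)}$ and tolerance $O(\delta)$.
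\end{abstract}

\section{Introduction}

Suppose that every sensor of a large network reports a number, and that we wish to replace the reports by one short formula. All reports carry some noise, and some of them are chosen by an adversary. Daltrophe, Dolev and Lotker~\cite{DDL} proposed this task under the name \emph{data interpolation}. Where aggregation computes a sum or an average, interpolation reads a sample and produces a function that accounts for the individual values.

They approached the task from two sides. The Welch--Berlekamp method~\cite{WB} removes adversarial errors, but it ends with an exact division of polynomials, which noise destroys. The linear program of Arora and Khot~\cite{AK} absorbs noise, but the Byzantine data must first be removed by a local vote. The vote needs well-spread sensors and an honest majority in every neighborhood. A real network need have neither: its sensors may follow roads or form clusters, and an adversary may capture a whole district.

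We show that the two methods can be combined, for every placement of the sensors and of the faults, if the final division is omitted and the quotient itself is kept.

\subsection*{Basic Definitions.}
\begin{itemize}
\item The dimension $k\ge1$ is fixed. Constants in $O(\cdot)$ and exponents in $\poly(\cdot)$ may depend on $k$.
\item $\PP_n$ is the space of real polynomials of total degree at most $n$ in $\x\in\R^k$. Its dimension is $D_n=\prod_{j=1}^k\frac{n+j}{j}$, so $D_{n'}/D_n\le(n'/n)^k$ for $n'\ge n\ge1$.
\item The \emph{data} is a multiset $S=\{(\x_i,y_i)\}_{i=1}^N\subset\Q^k\times\Q$. We are given a bound $b$ on the bit length of every coordinate, value and tolerance.
\item A function $h$ \emph{fits} $(\x,y)$ within $\delta$ if $h(\x)$ is defined and $|h(\x)-y|\le\delta$. Otherwise $h$ \emph{misses} the point. The number of missed points of $S$ is $\miss_\delta(h)$.
\end{itemize}

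\subsection*{Summarizing Noisy and Byzantine Data.}
We study the fitting problem of~\cite[Definition 1.1]{DDL} in the following form.

\begin{definition}[Summary Problem]\label{d:problem}
Given $S$, a degree $d\ge1$ and rational tolerances $0\le\delta<\delta'$, let
\[
t=\min_{p\in\PP_d}\miss_\delta(p).
\]
Without knowing $t$, find a function $h$ with a short description for which $\miss_{\delta'}(h)$ is as close to $t$ as possible.
\end{definition}

The gap $\delta'-\delta$ enters our bounds only through $b$, so it may be exponentially small. The natural target for the description is $O(d^k)$ numbers, the order of the number of coefficients of $p$.

One candidate is to ignore the algebra and regard the problem as a system of linear inequalities in $D_d$ unknowns. Exact algorithms then take time exponential in $D_d$~\cite{Mat}. The polynomial-time approximation of~\cite{AmK} misses up to $(D_d+1)t$ points, which says nothing once $t\ge N/D_d$. As far as we know, guarantees of this type were the best available for arbitrary multivariate points with noise and adversarial faults.

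Another candidate is algebraic decoding. The bivariate decoder of~\cite{DDL} uses a univariate error locator and $\binom{d+t+2}{2}+t$ points, so it tolerates $O(\sqrt N)$ errors. It treats discrete noise by enumerating the noise vectors. Kim and Kopparty~\cite{KK} decode up to half the minimum distance on product sets, without noise. The robust Berlekamp--Welch theorem of Bouland et al.~\cite{BFLL} allows noise, for equally spaced points on a line and with an NP oracle.

The analytic line of work assumes that the faults occur at random. Guruswami and Zuckerman~\cite{GZ} handle a fault rate below $1/\log d$. Kane, Karmalkar and Price~\cite{KKP} handle every rate below $1/2$, and Arora et al.~\cite{ABBGK} extend this to the cube. With uniform or Chebyshev samples these algorithms recover $p$ in the supremum norm. That conclusion is stronger than ours, and it is impossible against an adversary who controls a neighborhood. For squared error, Chen et al.~\cite{CKMY} allow arbitrary points with randomly placed faults, and Klivans et al.~\cite{KKM} allow adversarial faults under a hypercontractive distribution. When half of the data is corrupted, there can be exponentially many well-separated polynomials that fit the other half~\cite{AK,KKP}. This rules out a direct noisy analogue of Sudan's list decoder~\cite{Sudan}.

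Our contributions, for fixed $k$ and arbitrary data, are the following.
\begin{itemize}
\item In randomized polynomial time we find a rational function $q/e$, with $\deg q\le3d$ and $\deg e\le2d$, such that $\miss_{\delta'}(q/e)\le16\cdot3^k\,t$ (Theorem~\ref{t:rational}).
\item Our main result improves this to $\miss_{\delta'}(h)\le(1+\epsilon)t$, where $h$ is piecewise algebraic and is described by $O((d/\epsilon^2)^k)$ numbers. The expected time is $\poly(N,d,b,1/\epsilon)$, and the Byzantine points may be a majority (Theorem~\ref{t:main}). For fixed $\epsilon$ and a fixed Byzantine fraction, a sample of size nearly linear in $d^k$ suffices (Corollary~\ref{c:sample}).
\item List decoding with noise becomes possible if values are listed in place of polynomials. We compute one algebraic surface with $O(1/\epsilon)$ sheets such that each fixed $p\in\PP_d$ is within $\delta'$ of a sheet at the points that $p$ fits, with an expected $\epsilon N$ exceptions at most (Corollary~\ref{c:list}).
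\item For $k\ge2$, a constant-factor approximation is NP-hard if the output must be a polynomial, even of degree $d^{O(1)}$ and with tolerance $O(\delta)$ (Theorem~\ref{t:hard}).
\end{itemize}

Several tools are borrowed. Linearizing a rational fit is classical~\cite{Cheney}. Claim~\ref{c:general} is a form of the sampling lemma for convex programs~\cite{Clarkson,GW}. Section~\ref{s:main} uses the polynomial partitioning of Guth and Katz~\cite{GK}, computed by the method of Agarwal, Matou\v{s}ek and Sharir~\cite{AMS}. As in Sudan's algorithm, we give the value variable a much smaller degree than the position variables.

\section{Rational Summaries with Unrestricted Noise}\label{s:rational}

The Welch--Berlekamp method finds an error locator $e$ and a polynomial $q$ with $q(\x_i)=y_ie(\x_i)$, and counts roots to conclude that $q=pe$. We replace the equations by inequalities and impose them only on a sample. We never prove that $q/e$ is a polynomial. We prove that a solution for the sample satisfies most of the other inequalities too.

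If $t=0$, the constraints $|p(\x_i)-y_i|\le\delta$ are feasible, and both of our algorithms return the solution whose coefficient vector has least Euclidean norm. Such least-norm problems are solvable in polynomial time~\cite{KTK}. In the proofs of Theorems~\ref{t:rational} and~\ref{t:main} we therefore assume $t\ge1$.

\subsection*{Degenerate Positions.}
If the sensors lie on a curve, a nonzero locator may vanish on all of them. To prevent this, we replace each sensor by a tiny grid. Put $\xi=(\delta'-\delta)/3$. For an integer $M\ge2Nd$ and a rational $\tau>0$, let
\[
U=\{\tau,2\tau,\dots,M\tau\}^k,\qquad S^*=\{(\x_i+\uu,y_i):1\le i\le N,\ \uu\in U\}.
\]
The elements of the multiset $S^*$ are called \emph{copies}. Each has weight $M^{-k}$, so the total weight is $N$. We write $w(B)$ for the weight of $B\subseteq S^*$.

\begin{claim}[Spreading]\label{c:spread}
From $d,b,M,\delta,\delta'$ one can compute a $\tau$ of bit length $\poly(d,b)+O(\log M)$ such that the following hold.
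\begin{enumerate}
\item[(a)] For every $p\in\PP_d$ there is $p^*\in\PP_d$ with $|p^*(\x_i+\uu)-p(\x_i)|\le\xi$ for all $\uu\in U$ and all points $(\x_i,y_i)$ that $p$ fits within $\delta$.
\item[(b)] A nonzero polynomial in $\PP_n$ vanishes at copies of total weight at most $Nn/M$.
\item[(c)] For every function $h$, the average of $\miss_{\delta'}(h(\cdot+\uu))$ over $\uu\in U$ equals the weight of the copies that $h$ misses at tolerance $\delta'$.
\end{enumerate}
\end{claim}

\begin{proof}
For (a), consider the consistent linear system $p^*(\x_i)=p(\x_i)$, over the points that $p$ fits. Its matrix entries have $O(db)$ bits, and its right-hand sides are at most $2^{b+1}$ in absolute value. Choose a nonsingular square submatrix of maximum order, which is at most $D_d$, and set the other unknowns to zero. By Cramer's rule the resulting $p^*$ has coefficients of size at most $2^{\poly(d,b)}$. Hence its partial derivatives are bounded on every cube $\x_i+[0,1]^k$ by an explicit $\Gamma=2^{\poly(d,b)}\ge1$ that depends only on $k,d,b$. Take $\tau=\min(1,\xi)/(kM\Gamma)$.

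Part (b) is the Schwartz--Zippel lemma on each grid $\x_i+U$. Part (c) follows by exchanging two sums.
\end{proof}

Once $p$ is fixed, the copies of the points that it fits within $\delta$ are called \emph{honest}, and the others are \emph{Byzantine}. An honest copy $(\x,y)$ satisfies
\begin{equation}\label{eq:honest}
|p^*(\x)-y|\le\delta+\xi .
\end{equation}
For an optimal $p$ the Byzantine copies have weight $t$. By (c), it suffices to construct a function that misses copies of small weight, and then to apply the best shift $\uu$.

\subsection*{The Error-Locating Inequalities.}
Algorithm~\ref{a:rational} describes one trial.

\begin{algorithm}[ht]
\caption{Construct a rational function from a sample}\label{a:rational}
\begin{itemize}
\item \textbf{Input}: $S^*$, $d$, $\delta'$, an integer $1\le s\le d$, and a guess for $t$.
\item \textbf{Output}: A pair $(q,e)$, or fail.
\item \textbf{Step 1}: Draw $m=\lfloor ND_s/(2t)\rfloor$ copies uniformly and independently.
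\item \textbf{Step 2}: Consider the pairs $q\in\PP_{2s+d}$, $e\in\PP_{2s}$ with $\int_{[0,1]^k}e=1$ and
\begin{equation}\label{eq:wb}
|q(\x)-y\,e(\x)|\le\delta'\,e(\x)
\end{equation}
for every drawn copy $(\x,y)$. Return the pair whose coefficient vector has least Euclidean norm, or fail if there is none.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{t:rational}
Fix $k$. Given an instance of Definition~\ref{d:problem} and an integer $1\le s\le d$, a randomized algorithm finds in time $\poly(N,d,b)$ polynomials $q\in\PP_{2s+d}$ and $e\in\PP_{2s}$ such that, with probability at least $0.99$,
\[
\miss_{\delta'}(q/e)\le16\,(2+d/s)^k\,t .
\]
Points at which $e$ vanishes count as missed. The coefficients have $\poly(d,b,\log N)$ bits.
\end{theorem}

\begin{proof}
Fix an optimal $p$, and consider a trial in which the guess for $t$ is correct. Let $H=D_{2s}+D_{2s+d}$ be the number of unknowns.

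\begin{claim}[Feasibility]\label{c:feasible}
Step 2 succeeds with probability at least $1/2$.
\end{claim}
\begin{proof}
The expected number of Byzantine copies drawn is $mt/N\le D_s/2$. With probability at least $1/2$ there are fewer than $D_s$ of them, and then some nonzero $g\in\PP_s$ vanishes at all their positions. Put $e=g^2/\int_{[0,1]^k}g^2$ and $q=p^*e$. At a drawn Byzantine copy both sides of~\eqref{eq:wb} are zero. At an honest copy, \eqref{eq:wb} follows from~\eqref{eq:honest} and $e\ge0$.
\end{proof}

\begin{claim}[Generalization]\label{c:general}
Let $V$ be the fraction of all copies at which the returned pair violates~\eqref{eq:wb}, with $V=0$ if the trial fails. Then $\mathbb{E}V\le H/(m+1)$.
\end{claim}
\begin{proof}
Draw $m+1$ copies. They define closed convex sets $C_1,\dots,C_{m+1}$ in the affine space $\{\int e=1\}$, of dimension $H-1$. Call $i$ \emph{essential} if $\bigcap_{j\ne i}C_j$ is nonempty and its least-norm point $z_i$ lies outside $C_i$. Then $\mathbb{E}V$ is the probability that $m+1$ is essential. By symmetry, it is enough to show that at most $H$ indices are essential.

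Let $R$ be the least norm on $\bigcap_jC_j$, with $R=\infty$ if the intersection is empty. Least-norm points are unique, so $\|z_i\|<R$ for every essential $i$. Suppose that $H+1$ indices are essential. By Radon's theorem they can be divided into two groups whose points $z_i$ have intersecting convex hulls. Let $z$ lie in both hulls. For each $j$, one of the groups omits $j$, and all points of that group lie in $C_j$. Thus $z\in\bigcap_jC_j$ and $\|z\|<R$, a contradiction.
\end{proof}

Since $m+1>ND_s/(2t)$, Markov's inequality gives $\Pr[NV>8tH/D_s]\le1/4$. So with probability at least $1/4$ the trial succeeds and $NV\le8tH/D_s$. If a copy satisfies~\eqref{eq:wb} and $e(\x)\ne0$, then $e(\x)>0$ and $q/e$ fits it within $\delta'$. The polynomial $e$ is nonzero, so by Claim~\ref{c:spread}(b) it vanishes on weight at most $2sN/M\le1$. Therefore
\begin{equation}\label{eq:first}
w(\text{copies missed by }q/e)\le8t\bigl(2^k+(2+d/s)^k\bigr)+1\le16\,(2+d/s)^k\,t .
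\end{equation}

Run $17$ trials for each guess $1,\dots,N$, and keep the pair that misses the least weight. If all trials fail, keep $(0,1)$. Then~\eqref{eq:first} holds with probability at least $1-(3/4)^{17}>0.99$. This is true for every $M\ge2Nd$. For the theorem, take $M=2Nd$ and apply the best shift, which does not change the degrees.

The solution in Step 2 is the least-norm point of the affine subspace cut out by its active constraints. It is thus determined by fewer than $H$ drawn copies and a sign for each, which gives the bound on its bit length.
\end{proof}

Daltrophe et al.\ asked whether a multivariate locator has any advantage over a univariate one. Here it does. A locator of degree $s$ absorbs $D_s-1$ errors, which for $s=d$ is a constant fraction of the number of unknowns. This is the source of the constant factor.

\section{Piecewise Algebraic Summaries with a Near-Optimal Count}\label{s:main}

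We now repair most of the honest points that $q/e$ misses, without damaging the honest points that it fits.

\begin{theorem}\label{t:main}
Fix $k$. Given an instance of Definition~\ref{d:problem} and $0<\epsilon\le1$, a randomized algorithm finds in expected time $\poly(N,d,b,1/\epsilon)$ a piecewise algebraic function $h:\R^k\to\R$ such that, with probability at least $0.99$,
\[
\miss_{\delta'}(h)\le(1+\epsilon)\,t .
\]
The function is described by $O((d/\epsilon^2)^k)$ rational numbers of $\poly(d,b,1/\epsilon,\log N)$ bits each. Its value at a rational point is an algebraic number that can be computed in polynomial time from the description and the point.
\end{theorem}

We need three facts from real algebraic geometry. Let $f\in\PP_{n'}$ and $g\in\PP_n$ be nonzero, with $1\le n'\le n$. ``Component'' always means connected component.
\begin{enumerate}
\item[(F1)] The set $\{g\ne0\}\subseteq\R^k$ has $O(n^k)$ components~\cite{Warren}.
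\item[(F2)] The set $\{f=0,\ g\ne0\}$ has $O(n'n^{k-1})$ components~\cite{BB}. Hence $\{f=0\}$ meets only that many components of $\{g\neq0\}$.
\item[(F3)] If $g$ has rational coefficients, a deterministic polynomial-time algorithm numbers the components of $\{g\ne0\}$ and finds the one that contains a given rational point~\cite{SS,BPR}.
\end{enumerate}
We also need polynomial partitioning with a separate degree for each variable. The proof adapts~\cite{GK,AMS} and is given in the Appendix.

\begin{theorem}[Partitioning]\label{t:partition}
Fix $\ell$. Given a finite multiset $P\subset\Q^\ell$ and positive integers $n_1,\dots,n_\ell$ with product $R$, one can find a nonzero polynomial $F$ over $\Q$, of degree $O(n_j)$ in the $j$th variable, such that every component of $\{F\ne0\}$ contains at most $|P|/R$ points of $P$. The expected time is polynomial in $R$ and the input length. Moreover, $F$ is a product of factors, each determined by a list of points of $P$, and these lists have total length $O(R)$.
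\end{theorem}

\subsection*{Correcting the Rational Function.}
Let $L=\lceil C/\epsilon\rceil$, where $C$ is a sufficiently large constant depending on $k$, and put
\[
n=Ld,\qquad r=L^2d,\qquad M=2NdL^3 .
\]
Algorithm~\ref{a:main} distributes the missed copies among about $Ln^k$ cells of $\R^{k+1}$. The graph of a polynomial of degree $d$ can enter only $O(n^k)$ of these cells. Most honest copies are therefore separated by cell walls from both sides of the strip around $p^*$, and the walls show where the strip lies.

\begin{algorithm}[ht]
\caption{Construct a piecewise algebraic function}\label{a:main}
\begin{itemize}
\item \textbf{Input}: $S,d,\delta,\delta',\epsilon$.
\item \textbf{Output}: Polynomials $q,e,F,G$, a label for each region, and a shift.
\item \textbf{Step 1}: Form $S^*$ and compute $(q,e)$ as for~\eqref{eq:first}, with $s=d$. Let $h_0=q/e$, with $h_0=0$ where $e=0$. Let $B$ consist of the copies that $h_0$ misses at tolerance $\delta'$.
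\item \textbf{Step 2}: Apply Theorem~\ref{t:partition} to $B\subset\Q^{k+1}$ with degrees $(n,\dots,n,L)$, obtaining $F_0(\x,y)$. Let $F$ be the squarefree part of $yF_0$, and let $\Delta(\x)=\operatorname{Res}_y(F,\partial F/\partial y)$.
\item \textbf{Step 3}: Apply Theorem~\ref{t:partition} to the positions of $B$ in $\Q^k$ with degrees $(r,\dots,r)$, obtaining $G_0(\x)$. Put $G=\Delta G_0$. The components of $\{G\ne0\}$ are the \emph{regions}. Over a region, write $\zeta_1(\x)<\zeta_2(\x)<\cdots$ for the real roots of $F(\x,\cdot)$.
\item \textbf{Step 4}: Give each region the label that minimizes the weight of missed copies in it. A label is either ``keep'', which means $h=h_0$, or a pair of root indices $\alpha\le\beta$, which means
\begin{equation}\label{eq:clamp}
h(\x)=\min\bigl\{\max\{h_0(\x),\ \zeta_\beta(\x)-\delta'\},\ \zeta_\alpha(\x)+\delta'\bigr\}.
\end{equation}
On $\{G=0\}$ put $h=h_0$.
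\item \textbf{Step 5}: Return $h(\cdot+\uu)$ for the shift $\uu\in U$ that misses the fewest points of $S$.
\end{itemize}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We first check that the algorithm is well defined. The polynomial $F$ has degree $O(n)$ in $\x$ and positive degree $O(L)$ in $y$. It is squarefree in $\Q[\x,y]$, and hence in $\Q(\x)[y]$ by Gauss's lemma. So $\Delta$ is a nonzero polynomial of degree $O(Ln)=O(r)$. Up to sign, $\Delta$ is the leading coefficient in $y$ times the discriminant. Where $\Delta(\x)\ne0$, the polynomial $F(\x,\cdot)$ has full degree and simple roots. Over each region, therefore, the number of real roots is constant and the $\zeta_j$ are continuous.

Enlarging a zero set only refines the components of its complement. Thus each component of $\{F\ne0\}$ contains weight at most $w(B)/(Ln^k)$ of $B$, and each region carries weight at most $w(B)/r^k$ of $B$.

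Fix $p\in\PP_d$ and its $p^*$. The polynomial $F(\x,p^*(\x)+z)$ in $(\x,z)$ is nonzero, so it vanishes identically in $\x$ for only finitely many $z$. Choose $\lambda\in(\delta+\xi,\delta+2\xi)$ for which both polynomials
\[
f_\pm(\x)=F(\x,p^*(\x)\pm\lambda)
\]
are nonzero. Their degree is $O(n+Ld)=O(n)$. Call an honest copy $(\x,y)$ \emph{enclosed} if $F(\x,\cdot)$ has a zero in $[p^*(\x)-\lambda,\,y]$ and a zero in $[y,\,p^*(\x)+\lambda]$. Call a region \emph{crossed} if it contains a zero of $f_+f_-$.

\begin{claim}[Enclosure]\label{c:enclose}
The honest copies in $B$ that are not enclosed have weight $O(w(B)/L)$.
\end{claim}
\begin{proof}
Such a copy is joined to one of the two graphs $y=p^*(\x)\pm\lambda$ by a closed vertical segment on which $F\neq0$. So it lies in a component of $\{F\ne0\}$ that meets one of the graphs. The part of a graph on which $F\ne0$ is homeomorphic to $\{f_\pm\ne0\}$, which has $O(n^k)$ components by (F1). Each of them lies in a single component of $\{F\ne0\}$. The weight in question is therefore at most $O(n^k)\cdot w(B)/(Ln^k)$.
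\end{proof}

\begin{claim}[Crossing]\label{c:cross}
The copies of $B$ in crossed regions have weight $O(w(B)/L)$. The copies on $\{G=0\}$ have weight $O(1/L)$.
\end{claim}
\begin{proof}
We have $\deg(f_+f_-)=O(n)$ and $\deg G=O(r)$. By (F2) there are $O(nr^{k-1})$ crossed regions. Each carries weight at most $w(B)/r^k$ of $B$, and $n/r=1/L$. By Claim~\ref{c:spread}(b), the set $\{G=0\}$ carries weight $O(Nr/M)=O(1/L)$.
\end{proof}

\begin{claim}[Correctness]\label{c:labels}
There is a choice of labels for which $h$ fits within $\delta'$ every honest copy outside $B$, and every enclosed copy in an uncrossed region.
\end{claim}
\begin{proof}
Label the crossed regions ``keep''. In an uncrossed region no $\zeta_j$ meets $p^*\pm\lambda$. By continuity and connectedness, the set $J=\{j:|\zeta_j(\x)-p^*(\x)|\le\lambda\}$ is the same at all points of the region. If $J$ is empty, the region contains no enclosed copy, and we label it ``keep''. Wherever $h=h_0$, the copies outside $B$ remain fitted.

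If $J$ is not empty, take $\alpha=\min J$ and $\beta=\max J$. Since $\lambda<\delta'$, throughout the region
\[
\zeta_\beta-\delta'\ \le\ p^*\ \le\ \zeta_\alpha+\delta' .
\]
By~\eqref{eq:clamp}, $h(\x)$ is the point of this interval nearest to $h_0(\x)$. It therefore lies between $h_0(\x)$ and $p^*(\x)$. At an honest copy outside $B$, both of these numbers are within $\delta'$ of $y$, and so is $h(\x)$. At an enclosed copy we have $\zeta_\alpha(\x)\le y\le\zeta_\beta(\x)$, and hence
\[
y-\delta'\le\zeta_\beta(\x)-\delta'\le h(\x)\le\zeta_\alpha(\x)+\delta'\le y+\delta' .\qedhere
\]
\end{proof}

Now let $p$ be optimal. The labels chosen in Step 4 do at least as well as those of Claim~\ref{c:labels}. By the three claims, the missed copies have weight at most
\[
t+O\bigl((w(B)+1)/L\bigr).
\]
By~\eqref{eq:first}, $w(B)\le16\cdot3^kt$ with probability at least $0.99$. Since $t\ge1$, the missed weight is then at most $(1+\epsilon)t$, provided that $C$ is large enough. Claim~\ref{c:spread}(c) gives the same bound for the output of Step 5.

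\begin{claim}[Size and time complexity]
The description and the running time are as stated.
\end{claim}
\begin{proof}
The polynomials $q$ and $e$ have $O(d^k)$ coefficients, $F$ has $O(Ln^k)$, and $G$ has $O(r^k)$. By (F1) there are $O(r^k)$ labels. Each of these counts is $O((d/\epsilon^2)^k)$.

The factors of $F_0$ and $G_0$ come from Gaussian elimination on $O(r^k)$ copies, as described in the Appendix. Products, squarefree parts and resultants in a fixed number of variables take polynomial time~\cite{BPR}. All coefficients therefore have $\poly(d,b,L,\log M)$ bits.

Step 4 tests $O(L^2)$ labels on each of the $NM^k$ copies, and regions without copies are labeled ``keep''. A test, like an evaluation of $h$, locates a point by (F3) and compares real roots of a univariate polynomial with each other and with rational numbers, after rational translations. This takes polynomial time.
\end{proof}
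This completes the proof of Theorem~\ref{t:main}.
\end{proof}

\noindent{\it Remarks:}
\begin{itemize}
\item If some polynomial of degree $d$ fits a fraction $\rho$ of the data within $\delta$, then $h$ fits a fraction at least $\rho-\epsilon$ within $\delta'$. This holds however small $\rho$ is.
\item If the true polynomial $p$ misses $t_p$ points, then $|h(\x_i)-p(\x_i)|\le\delta+\delta'$ for all but $(2+\epsilon)t_p$ indices $i$. The factor $2$ in this count is necessary. Place $2t_p$ readings at one position, divided equally between two distant values, and place the remaining readings, all equal, at a second position. Two linear functions explain the data equally well, and $h$ is far from one of them at $2t_p$ points.
\end{itemize}

\subsection*{Lists of Values.}
Step 2 alone gives a noisy counterpart of Sudan's interpolation polynomial. For a polynomial $F(\x,y)$, let $\Lambda_F(\x)$ be the set of real roots of $F(\x,\cdot)$, taken to be empty if $F(\x,\cdot)$ vanishes identically.

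\begin{corollary}\label{c:list}
Fix $k$. Given an instance of Definition~\ref{d:problem} and $0<\epsilon\le1$, one can find in expected polynomial time a random polynomial $F$, of degree $O(d/\epsilon)$ in $\x$ and $O(1/\epsilon)$ in $y$, with the following property. For each fixed $p\in\PP_d$, the expected number of points $(\x_i,y_i)$ that $p$ fits within $\delta$, but for which $\Lambda_F(\x_i)$ has no element within $\delta'$ of $p(\x_i)$, is at most $\epsilon N$.
\end{corollary}
\begin{proof}
Run Step 2 with $B=S^*$ and return $F(\x+\uu,y)$ for a uniformly random $\uu\in U$. Claim~\ref{c:enclose} holds for every $B$ and every $p$. Together with Claim~\ref{c:spread}(b), it shows that all honest copies except weight $O(N/L)$ are enclosed and have $\Delta\ne0$. Such a copy has a root within $\lambda$ of $p^*(\x_i+\uu)$, and so within $\lambda+\xi<\delta'$ of $p(\x_i)$. Now average over $\uu$.
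\end{proof}

\subsection*{Sampling the Big Data.}
The algorithm need not read all the data. In the next statement $\mu$ may be the uniform distribution on a data set of any size.

\begin{corollary}\label{c:sample}
Fix $k$, let $0<\epsilon,\eta\le1$, and put $W=(d/\epsilon^2)^k$. Let $\mu$ be a distribution on pairs $(\x,y)$ of $b$-bit rationals, and suppose that some $p\in\PP_d$ misses a random pair at tolerance $\delta$ with probability at most $\eta$. From
\[
m=O\Bigl(\frac{W}{\epsilon^2\eta}\log\frac{2W}{\eta}\Bigr)
\]
independent samples one can compute, in expected time $\poly(m,b)$, a function $h$ described by $O(W)$ numbers. With probability at least $0.9$, this function misses a random pair at tolerance $\delta'>\delta$ with probability at most $(1+\epsilon)\eta$.
\end{corollary}
\begin{proof}
We use sample compression~\cite{LW}. Put $\gamma=\epsilon/8$ and apply Theorem~\ref{t:main} to the sample, with accuracy $\gamma$. By the Chernoff bound, with probability at least $0.99$ the polynomial $p$ misses at most $(1+\gamma)\eta m$ sample points. So with probability at least $0.98$ the output misses at most $(1+3\gamma)\eta m$ of them.

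The polynomials $q,e,F_0,G_0$ are determined by lists of $O(W)$ copies in total, with some signs, and they determine $F$, $G$ and the numbering of the regions. A copy is specified by an index into the sample and an element of $U$, and $U$ does not depend on the sampled values. Add the labels and the final shift. We obtain a string of $O(W\log(2mW))$ bits that names $O(W)$ sample indices, and the output is a function of this string and the named sample points. The same holds for the least-norm polynomial returned when the sample has an exact $\delta$-fit.

Fix a string and condition on the points that it names. This fixes $h$, and at least $(1-\gamma)m$ sample points remain independent of it. If $h$ misses with probability above $(1+8\gamma)\eta$, the expected number of misses among them is at least $(1+6\gamma)\eta m$. The probability of at most $(1+3\gamma)\eta m$ misses is then $\exp(-\Omega(\gamma^2\eta m))$. With a large enough constant in $m$, the sum of these probabilities over all strings is below $0.01$.
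\end{proof}

\section{Polynomial Summaries}\label{s:hard}

One might hope to restore the division step, perhaps at the price of a higher degree. The following example shows the obstacle.

\medskip\noindent\textbf{Example 1.} In the plane with coordinates $(v,z)$, place many sensors on the lines $z=0$ and $z=v$, none of them at the origin. Let the first line report $0$ and the second report $1$. The function $z/v$ fits all the data. A polynomial that agrees with the data on both lines would take two values at the origin. It must give up one of the lines, and with many crossings the choice becomes a covering problem.

\begin{theorem}\label{t:hard}
Fix integers $k\ge2$ and $c\ge2$. Given $S$, a degree $d$ in unary and $\delta>0$, it is NP-hard to find a polynomial $p'$ of degree at most $d^c$ with $\miss_{c\delta}(p')\le ct$. This holds even when the positions are distinct and a rational function of degree at most $d$ fits all the data exactly.
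\end{theorem}

\begin{proof}
It suffices to treat $k=2$, since further coordinates can be set to zero. Let $\kappa=2c+2$. Minimum vertex cover in $\kappa$-uniform hypergraphs is NP-hard to approximate within any constant below $\kappa-1$~\cite{DGKR}, and in particular within $2c$. Take such a hypergraph, with vertices $1,\dots,n$, edges $A_1,\dots,A_m$ and minimum cover size $\mathrm{OPT}$.

For a vertex $i$, let $\varphi_i(v)$ be the polynomial of degree at most $m$ with $\varphi_i(0)=i$ and, for $1\le j\le m$, with $\varphi_i(j)=0$ if $i\in A_j$ and $\varphi_i(j)=1$ otherwise. These polynomials are distinct. Put
\[
d=m(n+\kappa),\qquad Q(z)=z^{\kappa-1}(z-1)^n,\qquad E(v)=\prod_{j=1}^m(v-j).
\]
Since $Q(0)=Q(1)=0$, each $g_i(v)=Q(\varphi_i(v))/E(v)$ is a polynomial, of degree at most $d$. Let $T=2(md^c+1)$. On each curve $z=\varphi_i(v)$ place $T$ sensors that report $g_i(v)$, using each abscissa $m+1,\dots,m+nT$ once. The function $Q(z)/E(v)$ fits all the data.

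\begin{claim}[Consistency]\label{c:consistent}
Let $I\subseteq\{1,\dots,n\}$. A polynomial $p$ with $p(v,\varphi_i(v))\equiv g_i(v)$ for all $i\in I$ exists if and only if $I$ contains no edge. In that case there is one of degree at most $d$.
\end{claim}
\begin{proof}
Let $\Phi(v,z)=\prod_{i\in I}(z-\varphi_i(v))$. For $1\le j\le m$ we have $\Phi(j,z)=z^{|I\cap A_j|}(z-1)^{|I\setminus A_j|}$. This divides $Q(z)$ exactly when $A_j\not\subseteq I$.

If $p$ exists, then $Q-Ep$ vanishes on each curve of $I$, so it is divisible by $\Phi$. Setting $v=j$ shows that $\Phi(j,z)$ divides $Q(z)$. Hence $I$ contains no edge.

Conversely, suppose that $I$ contains no edge. Divide $Q$ by the monic polynomial $\Phi$ in $\Q[v][z]$, with remainder $\Psi$. Then $\Psi(j,z)\equiv0$ for $1\le j\le m$, so $p=\Psi/E$ is a polynomial. On the curves of $I$ we have $\Psi=Q$, so $p$ has the required values. Give $v$ weight $1$ and $z$ weight $m$. Division by $\Phi$ does not increase the weighted degree, so $\deg p\le m(n+\kappa-1)\le d$.
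\end{proof}

Applying the claim to the complement of a minimum cover gives $t\le T\cdot\mathrm{OPT}$, for every $\delta$.

We now choose $\delta$. Suppose that no polynomial in $\PP_{d^c}$ fits a certain subset of $S$ exactly. Then the corresponding linear system is inconsistent. By Cramer's rule, some combination of its equations reads $0=1$, with coefficients of total absolute value at most $2^\sigma$, where $\sigma$ is an explicit polynomial in $n$ and $m$. Every polynomial in $\PP_{d^c}$ then errs by at least $2^{-\sigma}$ somewhere on the subset. Take $\delta=2^{-\sigma}/(2c)$. Any subset fitted within $c\delta$ by a member of $\PP_{d^c}$ is now fitted exactly by a member of $\PP_{d^c}$.

Let $p'$ be as in the theorem, and let $p''\in\PP_{d^c}$ exactly fit the points that $p'$ fits within $c\delta$. Let $I$ be the set of curves on which $p'$ fits at least $T/2$ points. For $i\in I$, the polynomial $p''(v,\varphi_i(v))-g_i(v)$ has degree at most $md^c<T/2$, so it is zero. By Claim~\ref{c:consistent}, the complement of $I$ is a vertex cover. Each of its curves contributes more than $T/2$ misses, and there are at most $cT\cdot\mathrm{OPT}$ misses in all. The cover thus has size at most $2c\cdot\mathrm{OPT}$, and it is computed from $p'$ in polynomial time.
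\end{proof}

\section{Conclusions}

In fixed dimension, noisy and Byzantine data can be summarized in randomized polynomial time almost as well as by the best polynomial of degree $d$. The tolerance grows by an arbitrarily small amount, the number of missed points grows by a factor $1+\epsilon$, and for fixed $\epsilon$ the number of coefficients grows by a constant factor. No assumption is needed on the positions of the sensors or of the faults. The cost is that the summary is not a polynomial. For $k\ge2$ this cost is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We have not settled whether a single rational function of degree $O(d)$ can be found with the factor $1+\epsilon$, or whether polynomial output with a constant factor is possible at arbitrary points when $k=1$. We have also made no attempt to optimize the running time of Algorithm~\ref{a:main}, which relies on general tools of real algebraic geometry.

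\appendix
\section{Appendix}

We prove Theorem~\ref{t:partition}. The idea of interpolating through one random point of each set, and the arrangement in phases, are those of~\cite{AMS}. We use different monomials, and a rule for choosing the interpolant that needs no general position.

Say that $f$ \emph{splits} a multiset if each of $\{f>0\}$ and $\{f<0\}$ contains at most $15/16$ of it. For an integer $\sigma\ge1$ put $\theta_\sigma=(\sigma/R)^{1/\ell}$. Let $V_\sigma$ be the space of polynomials of degree at most $\theta_\sigma n_j$ in the $j$th variable, for each $j$. Then
\[
\dim V_\sigma=\prod_{j=1}^{\ell}\bigl(\lfloor\theta_\sigma n_j\rfloor+1\bigr)>\theta_\sigma^\ell R=\sigma .
\]
Order the monomials lexicographically. For any $\sigma$ points, some nonzero element of $V_\sigma$ vanishes at all of them. Their \emph{interpolant} is the monic such element with the smallest leading monomial. It is unique, since the difference of two would have a smaller leading monomial, and Gaussian elimination finds it.

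\begin{claim}[Splitting]\label{c:split}
Let $P_1,\dots,P_\sigma$ be nonempty finite multisets, and choose a uniformly random point from each, independently. With probability at least $3/8$, the interpolant $f$ of these points splits at least half of the multisets.
\end{claim}

\begin{proof}
Fix $i$ and condition on the points chosen from the other multisets. The elements of $V_\sigma$ that vanish at those points form a space of dimension at least $2$. Take a basis of it with distinct leading monomials, and let $f_1,f_2$ be the two members with the smallest ones. Some nonzero combination of $f_1,f_2$ vanishes at the point $z$ chosen from $P_i$. Every element outside their span has a larger leading monomial. Hence $f\in\operatorname{span}(f_1,f_2)$.

If at least $1/16$ of $P_i$ consists of common zeros of $f_1$ and $f_2$, then $f$ splits $P_i$. Otherwise $z$ is a common zero with probability below $1/16$. When it is not, $f$ is a nonzero multiple of $A(z,\cdot)$, where
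\[
A(z,z')=f_1(z)f_2(z')-f_2(z)f_1(z').
\]
Let $Z$ consist of those $z\in P_i$ for which $A(z,z')>0$ for more than $15/16$ of all $z'\in P_i$, and let $\phi=|Z|/|P_i|$. For independent uniform $z,z'\in P_i$,
\[
\phi^2/2\ \le\ \Pr\bigl[z\in Z,\ z'\in Z,\ A(z,z')\le0\bigr]\ \le\ \phi/16 .
\]
The first inequality holds because $A$ is antisymmetric, and the second by the definition of $Z$. So $\phi\le1/8$. The same bound holds with the sign reversed. Thus $f$ fails to split $P_i$ with probability at most $1/16+1/8+1/8=5/16$. By Markov's inequality, it fails on more than half of the multisets with probability at most $5/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:partition}]
We maintain a product $F$, initially $1$, and a family of disjoint \emph{parts} of $P$, initially $P$ alone. Two conditions are preserved: a point that belongs to no part is a zero of $F$, and for any two parts some factor of $F$ is positive on one and negative on the other. Together they imply that the points of $P$ in a component of $\{F\ne0\}$ all belong to one part.

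There are $J=\lceil\log_{16/15}R\rceil$ phases. In phase $j$, a part is \emph{large} if it has more than $(15/16)^j|P|$ points. There are at most $(16/15)^j$ large parts, and each has at most $(15/16)^{j-1}|P|$ points. While large parts remain, apply Claim~\ref{c:split} to them, repeating until the interpolant $f$ splits at least half of them. Multiply $F$ by $f$. Replace each large part that is split by its intersections with $\{f>0\}$ and $\{f<0\}$, and leave the other parts unchanged. The new parts are not large, and both conditions still hold. After phase $J$, every part has at most $|P|/R$ points.

Step $i=0,1,\dots$ of phase $j$ handles $\sigma\le2^{-i}(16/15)^j$ parts, and $(16/15)^J\le16R/15$. Summing the geometric series over $i$ and $j$ gives $\sum\theta_\sigma=O(1)$ and $\sum\sigma=O(R)$. The first sum bounds the degree of $F$ in each variable, and the second bounds the total length of the lists. Each step needs a constant expected number of attempts.
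\end{proof}

\end{document}
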